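# A Short Proof of the Deviation Bound for the Adaptive Robust Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adaptive Robust Estimator (ARE) of Li et al. (2026) is a median of blockwise M-estimates computed with a possibly nonconvex loss. Its main guarantee is a deviation bound of order $(\log(1/\delta)/n)^{\epsilon/(1+\epsilon)}$ under a finite $(1+\epsilon)$-th moment. We give a short, self-contained proof. One deterministic identity shows that every stationary point of a block loss is close to the block mean, and the theorem then follows from Markov's inequality and a binomial tail bound. The argument needs no population estimating equation, bias–variance decomposition, Bernstein inequality or uniform law of large numbers. It also yields a stronger result, which has explicit constants, holds whenever the blocks are nonempty, and covers all choices of stationary points at once. The two single-block theorems of Li et al. follow from the same identity with little additional work.

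## 1. Introduction

Policy optimization for language models often centers rewards at a batch mean, which is unreliable when the rewards have heavy tails. Li et al. (2026) propose ARE as a replacement. It splits the sample into blocks, fits a location on each block with the loss of Barron (2019), and reports the median of the fits. Their main guarantee for ARE, Theorem 5.7 of that paper, gives it the optimal deviation rate in the sample size under a $(1+\epsilon)$-th moment.

The difficulty is that the score need not be monotone, so the estimating equation can have several roots. The original proof therefore works near a pilot estimate. It identifies a population root, bounds its bias, bounds the variance of the score, applies Bernstein's inequality, and invokes a uniform law of large numbers for the derivative of the score. This gives a single-block theorem, which is then amplified by the median.

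We avoid these steps by comparing each root with the sample mean. A root $x$ is a weighted average of the observations, with weights $w_i$ depending on $x$. For any number $w_*$,

$$
(x-\bar X)\sum_i w_i=\sum_i (w_i-w_*)(X_i-\bar X).
$$

The weights are Lipschitz functions of the observations. For a suitable $w_*$, the right side is thus at most a sum of squares divided by the scale, wherever $x$ lies. Our contributions are the following.

- We prove the ARE deviation bound from this identity and a first-moment estimate. The complete argument consists of Appendices B.1, B.2 and C. Appendix B.3 adds only that the original "central root" is well defined.
- We obtain the bound for all roots, without a pilot or a large-sample condition. It covers global minimizers of the loss as well as any stationary points found by a solver.
- We recover the single-block deviation bound and central limit theorem, and we determine the correct dependence on the moment bound.

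Appendix A discusses earlier work and the origin of the ingredients.

## 2. Adaptive Robust Estimator

In this section, we recall the estimator and fix notation. Let $\alpha\in(0,1]$, $\kappa=2-\alpha\in[1,2)$ and $c>0$. The loss and its derivative are

$$
\rho(z;\alpha,c)=\frac{\kappa}{\alpha}\left[\Big(1+\frac{z^2}{\kappa c^2}\Big)^{\alpha/2}-1\right],
\qquad
\frac{\partial\rho}{\partial z}=\frac{z}{c^2}\,w(z/c),
\qquad
w(u):=\Big(1+\frac{u^2}{\kappa}\Big)^{-\kappa/2}.
$$

For a block $X_1,\dots,X_m$, a *root* is a real solution $x$ of

$$
\sum_{i=1}^m w\Big(\frac{X_i-x}{c}\Big)(X_i-x)=0. \tag{1}
$$

The roots are the stationary points of $x\mapsto\sum_i\rho(X_i-x;\alpha,c)$. This function tends to infinity as $|x|\to\infty$, so a minimizer, and hence a root, always exists.

Given $n$ observations, take $k$ disjoint blocks of size $m=\lfloor n/k\rfloor$, chosen independently of the data, and a root $\widetilde X_j$ on each block. ARE is

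$$
\widetilde\mu=\operatorname{median}(\widetilde X_1,\dots,\widetilde X_k),
$$

with any convention for the median when $k$ is even. Li et al. select the roots as follows.

**Definition 2.1 (Central root).** Take a pilot estimate $\widehat\mu_{\rm pil}$, a scale $c=c_m$, and radii $r_m\to\infty$ with $r_m=o(c_m)$. If $\mathcal I_m=[\widehat\mu_{\rm pil}-r_m,\widehat\mu_{\rm pil}+r_m]$ contains exactly one root, that root is the *central root*.

Our bounds apply to central roots whenever they are defined, whatever the pilot. To assert that they *are* defined, one needs $\mathcal I_m$ to cover the mean $\mu$, which Li et al. require informally. We call the pilot *admissible* if

$$
\mathbb P\big(|\widehat\mu_{\rm pil}-\mu|\le r_m-1\big)\to1 .
$$

Every pilot that is bounded in probability is admissible, including the block mean and the block median. Little less would suffice: by Lemma B.2, the central root can be defined with probability tending to one only if the same condition holds with $r_m+1$.

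## 3. Weighted-Mean Perspective

In this section, we state the deterministic estimate behind all our results. For a block with sample mean $\bar X$, and a real number $\mu$, put

$$
Y_i=X_i-\mu,\qquad
U=\Big(\sum_{i=1}^m Y_i^2\Big)^{1/2},\qquad
D=U+\Big|\sum_{i=1}^m Y_i\Big|,\qquad
q=\frac{U^2}{c^2}.
$$

**Lemma 3.1 (Every root is near the sample mean).** *Every root $x$ satisfies*

$$
|x-\bar X|\le \frac{c}{m}\,q(1+q), \tag{2}
$$

*and consequently*

$$
|x-\mu|\le\frac{D}{m}\Big(1+\frac Dc\Big)^3. \tag{3}
$$

Under a $p$-th moment with $1<p\le2$, the statistic $D$ is of order at most $m^{1/p}$. This is also the order of the scale prescribed for ARE. The last factor in (3) is therefore bounded on a typical block, and every root obeys the usual error bound for a block mean, up to a constant.

## 4. Theoretical Properties

In this section, we state the two single-block results and then the main theorem, whose proof does not depend on them. The observations are i.i.d. with mean $\mu$, and $\alpha\in(0,1]$ is fixed.

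### 4.1. Finite-Variance Regime

**Theorem 4.1.** *Suppose $\operatorname{Var}(X_1)=\sigma^2\in(0,\infty)$. Let $c_m=m^{1/2+\gamma}$ and $r_m=m^{\gamma/4}$ with $\gamma>0$, and use an admissible pilot. The central root $\widetilde X_m$ is defined with probability tending to one, it is consistent, and*

$$
\sqrt m\,(\widetilde X_m-\mu)\Rightarrow N(0,\sigma^2).
$$

This is Theorem 5.3 of Li et al. Their Theorem 5.6 applies the classical limit theorem for medians under an additional hypothesis on the block distribution, and we do not revisit it.

### 4.2. Heavy-Tailed Regime

**Assumption 4.2.** For some $\epsilon\in(0,1]$ and $v\in(0,\infty)$, we have $\mathbb E|X_1-\mu|^{p}\le v$, where $p:=1+\epsilon$.

From now on, $\tau>0$, $\delta\in(0,1/2)$ and $L:=\log(2/\delta)>1$.

**Theorem 4.3.** *Under Assumption 4.2, let $c_m=\tau(vm/L)^{1/p}$ and $C'=4(\tau+\tau^{-\epsilon})$.*

*(i) If $m\ge2\big(1+16L^2/(\tau\delta)^2\big)^2$, then with probability at least $1-\delta/2$ there is exactly one root $x$, and $|x-\mu|\le C'v^{1/p}(L/m)^{\epsilon/p}$.*

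*(ii) Fix the distribution and an admissible pilot. For all sufficiently large $m$, with probability at least $1-\delta$, the central root is defined and $|\widetilde X_m-\mu|\le C'(vL/m)^{\epsilon/p}$.*

Part (ii) is Theorem 5.5 of Li et al.

### 4.3. Deviation Theory for ARE

**Theorem 4.4 (Main theorem).** *Under Assumption 4.2, let*

$$
k=\lceil 8L\rceil,\qquad m=\lfloor n/k\rfloor,\qquad
c_m=\tau\Big(\frac{vm}{\log 8}\Big)^{1/p},\qquad
C_\tau=51\Big(1+\frac{25}{\tau}\Big)^3 .
$$

*(i) For every $n\ge k$, with probability at least $1-\delta/2$, all choices of block roots satisfy*

$$
|\widetilde\mu-\mu|\le C_\tau\,v^{\frac1{1+\epsilon}}\Big(\frac{\log(2/\delta)}{n}\Big)^{\frac{\epsilon}{1+\epsilon}}. \tag{4}
$$

*(ii) For each fixed distribution and all sufficiently large $n$, on the same event they also satisfy*

$$
|\widetilde\mu-\mu|\le C_\tau\Big(\frac{v\log(2/\delta)}{n}\Big)^{\frac{\epsilon}{1+\epsilon}}. \tag{5}
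$$

*(iii) If the pilots are admissible, then for all sufficiently large $n$, with probability at least $1-\delta$, all $k$ central roots are defined and their median satisfies (4) and (5).*

Part (iii) contains Theorem 5.7 of Li et al., with $C_1=C_\tau$ and $C_2=2$. We have not optimized the constant.

**Remark 4.5 (The power of $v$).** Li et al. state the bound in the form (5). The two forms agree when $\epsilon=1$. When $\epsilon<1$, only (4) can hold uniformly over distributions for every $v$.

To see this, let $X_1$ equal $a=(nv)^{1/p}$ with probability $\theta=1/(2n)$ and zero otherwise. Then $\mathbb E|X_1-\mu|^p\le2\theta a^p=v$. With probability $(1-\theta)^n\ge1/2>\delta$, all observations vanish. In that case $\widetilde\mu=0$, and the error is $\theta a=\frac12v^{1/p}n^{-\epsilon/p}$. For large $v$ this violates (5) at every $n\ge k$, whatever the constants. Thus "sufficiently large" in (5) must depend on the distribution.

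## 5. Conclusion

At the prescribed scale, ARE is a perturbation of the median-of-means estimator, and the size of the perturbation is controlled by one deterministic inequality. This explains the deviation bound and removes the need to localize the roots. As in the original theorems, the shape and scale are deterministic. Their data-driven calibration is outside the scope of this paper.

## Impact Statement

This paper simplifies the analysis of an existing estimator and introduces no new system or data.

## Appendix A. Related Work

### A.1. Median Aggregation

Amplifying confidence with a median goes back to Nemirovsky and Yudin (1983); see also Alon et al. (1999). Bubeck et al. (2013) analyze median-of-means under a $(1+\epsilon)$-th moment, and Devroye et al. (2016) prove a matching lower bound. Our median step and the two-point example in Remark 4.5 are standard arguments from this literature. Lemma B.1 is a simple case of the moment inequality and law of large numbers of Marcinkiewicz and Zygmund (1937), and we include its proof.

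### A.2. Robust M-Estimation

Catoni (2012) traps an M-estimate between two points using exponential moments of the score. Chen et al. (2020) extend this to infinite variance, and Cai et al. (2026) prove normal approximations. These analyses assume a monotone score. For $\alpha<1$, a sign change locates one root of (1) but does not control the others. We use Catoni's exponential-moment argument only for Theorem 4.3. Stationary points of nonconvex robust losses have also been studied through local curvature and uniform convergence (Loh, 2017; Mei et al., 2018).

Writing an M-estimate as a weighted mean is classical (Huber, 1981), as is expressing the difference between a weighted and an unweighted mean as a covariance. The closest use we know is Proposition 3 of Rubtsov (2026). It compares a convex estimator with a fitted scale to the sample mean, assuming a fourth moment and using the fact that the total weight is fixed by construction. Our step is to center the weights at their value at $\bar X$ and apply a Lipschitz bound. This controls every root of a nonconvex problem and reduces the ARE theorem to the median-of-means argument.

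## Appendix B. Technical Proofs

### B.1. Proof of Lemma 3.1

We use two properties of the weight $w$, which takes values in $(0,1]$:

$$
\frac1{w(u)}\le1+\frac{u^2}{2},
\qquad
|w'(u)|=\frac{|u|}{(1+u^2/\kappa)^{1+\kappa/2}}\le\frac{|u|}{1+u^2/2}\le\min\{1,|u|\}. \tag{6}
$$

The first is Bernoulli's inequality with exponent $\kappa/2\le1$.

Let $x$ be a root, and put $w_i=w((X_i-x)/c)$ and $w_*=w((\bar X-x)/c)$. By (1), $x$ is a convex combination of the observations. Hence

$$
(X_i-x)^2\le\max_j(Y_i-Y_j)^2\le2U^2,
$$

and (6) gives $w_i\ge1/(1+q)$. Since $w$ is 1-Lipschitz, $|w_i-w_*|\le|X_i-\bar X|/c$. Using (1) and $\sum_i(X_i-\bar X)=0$, we obtain

$$
\frac{m}{1+q}\,|x-\bar X|
\le\Big|(x-\bar X)\sum_iw_i\Big|
=\Big|\sum_i(w_i-w_*)(X_i-\bar X)\Big|
\le\frac1c\sum_i(X_i-\bar X)^2\le cq .
$$

This is (2). Adding $|\bar X-\mu|\le D/m$ and using $q\le D^2/c^2$ gives

$$
|x-\mu|\le\frac Dm\Big(1+\frac Dc+\frac{D^3}{c^3}\Big),
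$$

which implies (3). ∎

### B.2. A First-Moment Bound

**Lemma B.1.** *Under Assumption 4.2, $\mathbb ED\le3\,\mathbb EU\le3(mv)^{1/p}$. If $\epsilon<1$, then $\mathbb ED=o(m^{1/p})$ for each fixed distribution.*

*Proof.* Let $Y'$ be an independent copy of $Y=(Y_1,\dots,Y_m)$, and let $s_i$ be independent uniform signs. By Jensen's inequality, symmetry, and Cauchy–Schwarz over the signs,

$$
\mathbb E\Big|\sum_iY_i\Big|
\le\mathbb E\Big|\sum_i(Y_i-Y_i')\Big|
=\mathbb E\Big|\sum_is_i(Y_i-Y_i')\Big|
\le\mathbb E\|Y-Y'\|_2\le2\,\mathbb EU .
$$

Next, split each $Y_i$ at a level $K\ge0$. Since $\|\cdot\|_2\le\|\cdot\|_p$, Jensen's inequality gives

$$
\mathbb EU\le K\sqrt m+\big(m\,\mathbb E[|Y_1|^p\mathbf 1\{|Y_1|>K\}]\big)^{1/p}.
$$

Taking $K=0$ proves the first claim. For $p<2$, divide by $m^{1/p}$, let $m\to\infty$, and then let $K\to\infty$. ∎

### B.3. Existence of the Central Root

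Write $\phi(u)=uw(u)$ and $F(y)=\sum_i\phi((X_i-y)/c)$, so that the roots are the zeros of $F$.

**Lemma B.2.**

*(a) If $m\ge2(1+q)^2$, there is exactly one root $x$, and $|x-\mu|\le2c|F(\mu)|/m$.*

*(b) Under Assumption 4.2, suppose $\liminf_m c_m/m^{1/p}>0$. Then the root is unique with probability tending to one and converges to $\mu$ in probability. With an admissible pilot, it is the central root with probability tending to one.*

*Proof.* (a) By (6), $\phi'(u)=w(u)+uw'(u)\ge1-\frac32u^2$. Therefore $F'\le-m/(2c)$ on the interval

$$
J=\Big\{y:\ \sum_i(X_i-y)^2\le mc^2/4\Big\}.
$$

This interval contains $\mu$, because $q\le(1+q)^2/2\le m/4$. It contains every root $x$, because (2) gives

$$
\frac1{c^2}\sum_i(X_i-x)^2
\le q+\frac{m(x-\bar X)^2}{c^2}
\le q+\frac{q^2(1+q)^2}{m}
\le q+\frac{q^2}2\le\frac m4 .
$$

Both assertions now follow from the mean value theorem.

(b) Lemma B.1 gives $D=O_{\mathbb P}(m^{1/p})$, so $D/c_m$ and $q$ are bounded in probability. Thus (a) applies with probability tending to one, and (3) gives $x-\mu=O_{\mathbb P}(m^{-\epsilon/p})$. Finally, $x\in\mathcal I_m$ whenever $|x-\mu|\le1$ and $|\widehat\mu_{\rm pil}-\mu|\le r_m-1$. ∎

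### B.4. Proof of Theorem 4.1

Lemma B.2(b), with $p=2$, gives existence and consistency. Since $\mathbb Eq=\sigma^2m^{-2\gamma}$, inequality (2) yields

$$
\sqrt m\,|\widetilde X_m-\bar X|\le m^\gamma q(1+q)=O_{\mathbb P}(m^{-\gamma}).
$$

The central limit theorem for $\bar X$ and Slutsky's lemma complete the proof. ∎

### B.5. Proof of Theorem 4.3

**Step 1 (uniqueness).** By Lemma B.1 and Markov's inequality, $U\le4(mv)^{1/p}/\delta$ with probability at least $1-\delta/4$. On this event $\sqrt q\le4L/(\tau\delta)$, so Lemma B.2(a) applies for the sample sizes in (i).

**Step 2 (the score at $\mu$).** Bernoulli's inequality gives $w(u)^{-2}=(1+u^2/\kappa)^\kappa\ge1+u^2$, so $|\phi(u)|\le\min\{1,|u|\}$. Also $1-w(u)\le\min\{1,|u|\}$ by (6). Hence $\phi(u)^2$ and $|u-\phi(u)|$ are both at most $|u|^p$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get

$$
e^{\pm\phi(u)}\le1\pm u+2|u|^p,
\qquad\text{and so}\qquad
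\mathbb Ee^{\pm F(\mu)}\le e^{2mv/c_m^p}=e^{2L\tau^{-p}} .
$$

By Markov's inequality, $|F(\mu)|\le2L(1+\tau^{-p})$ except with probability $2e^{-2L}\le\delta/4$. Substituting this into Lemma B.2(a) proves (i).

**Step 3 (fixed distributions).** If $\epsilon=1$, the bounds in (i) and (ii) coincide. If $\epsilon<1$, then (3) and Lemma B.1 show that all roots are within $o_{\mathbb P}(m^{-\epsilon/p})$ of $\mu$. In either case, for large $m$, all roots satisfy the bound in (ii) with probability at least $1-\delta/2$. By Lemma B.2(b), the central root is undefined with probability at most $\delta/2$ for large $m$. ∎

## Appendix C. Proof of the Main Theorem

**Step 1 (one block).** Put $b=\mathbb ED\le3(mv)^{1/p}$, and call a block *good* if $D\le4b$. By Markov's inequality, each block is good with probability at least $3/4$. On a good block,

$$
\frac D{c_m}\le\frac{12(\log8)^{1/p}}{\tau}\le\frac{25}\tau .
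$$

By (3), every root of a good block is within $R:=4(1+25/\tau)^3\,b/m$ of $\mu$.

**Step 2 (the median).** Let $N$ count the blocks that are not good. By independence,

$$
\mathbb P(N\ge k/2)\le3^{-k/2}\,\mathbb E3^N\le3^{-k/2}(3/2)^k=(3/4)^{k/2}\le e^{-k/8}\le\delta/2 .
$$

If $N<k/2$, then for any choice of roots, more than half of them lie in $[\mu-R,\mu+R]$. So does their median.

**Step 3 (the bounds).** Since $n\ge k$ and $k\le9L$, we have $1/m\le2k/n\le18L/n$. As $\epsilon/p\le1/2$ and $12\sqrt{18}<51$,

$$
R\le12\Big(1+\frac{25}\tau\Big)^3v^{1/p}m^{-\epsilon/p}\le C_\tau v^{1/p}(L/n)^{\epsilon/p}.
$$

This proves (i).

For large $m$ we also have $b\le3(mv^\epsilon)^{1/p}$. This is the bound already used when $\epsilon=1$, and it follows from the second assertion of Lemma B.1 when $\epsilon<1$. The same calculation then gives (ii).

Finally, $k$ does not depend on $n$. By Lemma B.2(b), for large $n$ all $k$ central roots are defined with probability at least $1-\delta/2$. A union bound gives (iii). ∎
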